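\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\tr}{\intercal}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gk}{gk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\title{A Genericity Theorem for the Control Energy of\\ Parameterized Systems with Free Self-Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one realization of a structured system is controllable in $K$ steps, then almost all are. We prove a counterpart of this principle for the worst-case control energy. The entries of the system matrices may be any polynomials of bounded degree in the parameters, so they may be fixed, repeated or otherwise dependent, provided that each of the $n$ states has its own free self-loop weight. Let the parameters be drawn independently from $[-1,1]$, with all sizes, coefficients and densities polynomially bounded in $n$. If one realization needs energy at most $E\ge1$ in $K$ steps, then with high probability the random one needs at most $(n^KE)^{O(\log n)}$ in $O(K\log n)$ steps. The power of $E$ is optimal up to a factor $O(\log\log n)$, and the statement fails without the self-loops. For contractive systems whose coefficients have a polynomially bounded common denominator, we show that the structural controllability index determines the logarithm of the energy, up to a factor $O(\log^2n)$ and an additive $O(\log n)$. Ranks of cuts determine this index within a factor $O(\log n)$. The same results hold for observability by duality.
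\end{abstract}

\section{Introduction}

Structural control theory rests on one principle: a single controllable realization certifies almost all realizations \cite{lin}. The principle holds for every polynomial parameterization, including those with fixed or dependent entries \cite{cm,murota}. It gives no information on the size of the inputs that are needed.

Consider the system
\begin{equation}\label{plant}
x(t+1)=\tilde Ax(t)+\tilde Bu(t),\qquad x(t)\in{\mathbb R}^n,\quad u(t)\in{\mathbb R}^m,
\end{equation}
and let $\cC_T=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{T-1}\tilde B]$ and $W_T=\cC_T\cC_T^\tr$. The least value of $\sum_t\|u(t)\|^2$ that suffices to reach every unit vector from the origin in $T$ steps is the \emph{control energy}
\[
E_T=1/\lambda_{\min}(W_T).
\]
It is nonincreasing in $T$, and the controllability index of a controllable system is the first $T$ at which it is finite.

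Zhang, Cheng, Luo and Xia \cite{zhang} study the generic value of this index, the structural controllability index (SCOI). They show that almost all realizations attain it, refute the characterization proposed in \cite{pequito}, and give graph-theoretic bounds. Input design under a bound on the SCOI is treated in \cite{han}. In the experiments of \cite{zhang}, numerical ranks of random realizations become unreliable already for $25$ states and two inputs, which the authors attribute to ill-conditioning. This raises the question answered here. If one realization can be controlled quickly and cheaply, is the same true of a typical realization?

Earlier work on the energy does not settle this question. Lower bounds exponential in $n/m$ are proved under spectral assumptions in \cite{pzb}, and such growth is reported for complex networks in \cite{yan}. Tsiamis and Pappas \cite{tp} give an upper bound exponential in the controllability index, but they assume that the system is far from uncontrollability. The closest probabilistic estimates concern block Krylov matrices \cite{pv,nie,cemmr}. There $\tilde A$ is symmetric and $\tilde B$ is a dense or sparse random matrix. In that literature a random diagonal perturbation serves to separate eigenvalues \cite{mmm}. In a network, however, the actuators are prescribed, and the couplings are often known constants or depend on shared parameters.

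In this note, we show that the answer is positive, up to a logarithmic power, whenever each state has a free self-loop weight (Theorem~\ref{main}). Self-loops model the internal dynamics of the nodes \cite{cowan}. We also show that the power is nearly optimal. For coefficients with a small common denominator, the good realization can be dispensed with: the SCOI alone bounds the typical energy from above, and for contractive systems also from below (Theorem~\ref{index}). Finally, we estimate the SCOI by ranks of cuts (Theorem~\ref{cuts}).

None of these results requires the off-diagonal entries of $\tilde A$, or the entries of $\tilde B$, to be independent or even random. They cover symmetric weights, Laplacians, shared weights and unweighted graphs, each with a random diagonal added. In this generality the system digraph does not determine the energy (Example~\ref{bipartite}).

\section{Preliminaries}

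We write $[n]=\{1,\dots,n\}$, $\bar S=[n]\setminus S$, and $\one$ for the all-ones vector. Subscripts that are sets select rows and columns. Norms are Euclidean or spectral, and the norm of a polynomial in $z$ is that of its coefficient vector. The closed complex polydisc with center $\omega$ and radius $r$ is $\D(\omega,r)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

\begin{definition}
A \emph{family} is a pair
\[
A_\omega=A(\theta)+\diag(d),\qquad B_\omega=B(\theta),\qquad \omega=(\theta,d)\in{\mathbb R}^k\times{\mathbb R}^n .
\]
Each entry of $A(\theta)$ and $B(\theta)$ is a real polynomial of degree at most $g\ge1$, whose coefficients have absolute sum at most $\beta\ge1$. A \emph{realization} is given by a point $\omega\in[-1,1]^{k+n}$. In a \emph{random realization}, the coordinates of $\omega$ are independent and have densities at most $\phi\ge1$.
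\end{definition}

The case $k=0$ is a fixed pair with a variable diagonal. As in smoothed analysis \cite{st}, the distribution may be concentrated near any given realization. We fix a failure probability $\delta\in(0,1)$ and put
\[
\Theta=2(n+m+k)\,g\beta\phi/\delta .
\]
On $\D(0,1+1/g)$ we have $\|A_\omega\|,\|B_\omega\|\le2\Theta$. As in \cite{zhang}, $\gk$ denotes generic rank. If $\gk\cC_n=n$, the SCOI of the family is $\mu=\min\{T:\gk\cC_T=n\}$.

A polynomial $P$ is \emph{flat} on $\D(\omega_0,r)$ if $|P(\omega)-P(\omega_0)|\le|P(\omega_0)|/2$ there. In that case $|P(\omega)|\le3|P(\omega')|$ for any two points of the polydisc.

\begin{lemma}\label{flat}
Let $P$ have degree at most $D$ in $N$ variables. Let $\omega\in{\mathbb R}^N$ have independent coordinates with densities at most $\phi$. Then $P$ is flat on $\D(\omega,r)$ with probability at least $1-12\phi rN^2D^4$.
\end{lemma}

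\begin{proof}
Let $P_j$ be the vector of all $N^j$ ordered partial derivatives of order $j$, and let $\eta=3NDr$. Fix $j<D$ and all coordinates except the $i$th. The values of $P_j$ then lie in a space of dimension at most $D+1$. In an orthonormal basis of that space, the nonzero components of $P_j$ have at most $D(D+1)$ roots in total. At distance at least $\eta$ from these roots, $\|\partial_iP_j\|\le(D/\eta)\|P_j\|$. So this inequality holds at $\omega$ for all $i$ and $j$, except with probability $2\eta\phi ND^2(D+1)\le12\phi rN^2D^4$. It gives $\|P_j(\omega)\|\le(\sqrt ND/\eta)^j|P(\omega)|$. By Taylor's formula, $P$ varies on $\D(\omega,r)$ by at most $(e^{1/3}-1)|P(\omega)|$.
\end{proof}

\section{Genericity revisited and upper bound}

The most direct quantitative version of the genericity principle is false.

\begin{example}\label{naive}
Let $\tilde A=0$ and $\tilde B=\frac14I+\theta Z$, where $Z$ is the $n\times n$ lower shift matrix. At $\theta=0$ we have $E_1=16$. For $|\theta|\ge1/2$, the corner entry of $\tilde B^{-1}$ has modulus at least $2^{n+1}$, so $E_T\ge4^n$ for every $T$. Adding a free diagonal to $\tilde A$ does not change $E_1$.
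\end{example}

Thus neither extra time nor free self-loops are sufficient alone. Together they are.

\begin{theorem}\label{main}
Suppose that some realization of a family has $E_K\le E$, where $E\ge1$. Then, with probability at least $1-\delta$, a random realization satisfies
\[
E_T\le\big((K\Theta)^{gK}E\big)^{C\log2n}\qquad\text{for all }T\ge CK\log2n .
\]
\end{theorem}

The idea of the proof is as follows. By Lemma~\ref{flat}, a direction that is hard to reach persists on a complex neighborhood of the random parameters. Consider the signal that this direction generates at a node $v$ of the adjoint system. If a short trajectory from zero to zero visits $v$, then the signal is nearly a rational function of low degree, and its poles stay in place when one self-loop weight changes. Shifting all self-loop weights must shift the poles, so the signal is nearly zero. A determinant estimate shows that half of the nodes are visited, and we repeat the argument on the other half.

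\begin{definition}
Let $\emptyset\ne S\subseteq[n]$. An \emph{$S$-excursion} of length $a$ at $\omega$ is a pair $(\xi,u)\in{\mathbb C}[z]^n\times{\mathbb C}[z]^m$ of degree less than $a$ such that the rows $S$ of $(zI-A_\omega)\xi-B_\omega u$ vanish. A node $v\in S$ is \emph{$\tau$-visited} if some such excursion of norm one has $\|\xi_v\|\ge\tau$.

The family is \emph{$(a,\tau,\rho)$-visitable} if the following holds for every nonempty $S$ and every real cube of half-side $\rho$ centered in $[-1,1]^{k+n}$. At a uniformly random point of the cube, with probability at least $1/2$, at least half of the nodes of $S$ are $\tau$-visited.
\end{definition}

Read the coefficient of $z^{a-1-t}$ as the value at time $t$. An excursion is then a trajectory of the states in $S$ that starts at zero and returns to zero at time $a$, with the states in $\bar S$ acting as additional inputs.

\begin{lemma}\label{visit}
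Let $0<\gamma\le1$. Suppose that for each nonempty $S$, some minor of order $|S|$ in the rows $S$ of $\cC_K$ has modulus at least $\gamma^{|S|}$ somewhere on $\D(0,1)$. Then for $0<\rho\le1/(2g)$ the family is $(2K,\tau,\rho)$-visitable, with $\tau=\big(\gamma(\rho/K\Theta)^{gK}\big)^C$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the minor, whose degree is at most $D=gK|S|$, and let $\omega$ be uniform in the cube. By Lemma~\ref{flat}, with probability at least $1/2$ the minor is flat on $\D(\omega,r)$, where $r=\rho(K\Theta)^{-C}$. The maximum modulus of a univariate polynomial of degree $D$ grows by at most $(3/r)^D$ from radius $r$ to radius $3$. Applying this on the complex line through $\omega$ and the given point yields
\[
|\Delta(\omega)|\ge\tfrac23(r/3)^D\gamma^{|S|}.
\]
The singular values of the rows $S$ of $\cC_K$ have product at least $|\Delta(\omega)|$, and each is at most $\Theta^{CK}$. Hence at most $|S|/8$ of them lie below $\sigma=(\gamma(\rho/K\Theta)^{gK})^C$. Let ${\mathcal R}\subseteq{\mathbb R}^S$ be spanned by the remaining left singular vectors, and let $F=(A_\omega)_{SS}$.

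The space ${\mathcal Y}=\{y\in{\mathcal R}:F^Ky\in{\mathcal R}\}$ has codimension at most $|S|/4$. So at least half of the diagonal entries of its orthogonal projector are at least $1/2$. For each corresponding node $v$, choose a unit vector $y\in{\mathcal Y}$ with $|y_v|\ge1/2$.

There are two $K$-step trajectories of (\ref{plant}) from the origin whose final $S$-parts are $y$ and $-F^Ky$, with inputs of norm at most $\Theta^{CK}/\sigma$. Use the first at times $0\le t<K$. At times $K\le t<2K$ use the second, with $F^{t-K}y$ added to its $S$-part. This is an $S$-excursion of norm at most $\Theta^{CK}/\sigma$, and its value at node $v$ and time $K$ is $y_v$.
\end{proof}

The next lemma makes the statement about poles precise. Its use of subharmonicity in one variable at a time is modeled on Hartogs' theorem \cite{horm}. For a Laurent series $R$ at infinity, $R_+$ is its polynomial part and $R_-=R-R_+$.

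\begin{lemma}\label{rigid}
Let $q,a\ge1$, $0<\epsilon<1$, $L=\lceil\log(1/\epsilon)\rceil$, $0<r\le(10^4qaL)^{-1}$ and $\Omega=\D(0,r)\subset{\mathbb C}^q$. Let $P(z;d)$ be holomorphic for $|z|>1$ and $d\in\Omega$, vanish at $z=\infty$, and satisfy $|P|\le1$ for $|z|\ge2$. Call a polynomial $f$ an \emph{annihilator} at $d$ if
\[
\deg f\le a,\qquad\|f\|=1,\qquad|(fP(\cdot\,;d))_-|\le\epsilon\ \text{ for }|z|\ge2 .
\]
Assume that
\begin{itemize}
\item[(i)] $P(z+s;d+s\one)=P(z;d)$ whenever both sides are defined;
\item[(ii)] for every complex line parallel to a coordinate axis, one polynomial is an annihilator at all points of $\Omega$ on that line.
\end{itemize}
Then the coefficient of $z^{-1}$ in $P(\cdot\,;0)$ has modulus at most $r^{-25a}\epsilon$.
\end{lemma}

\begin{proof}
Put $\eta=r^6$, $\Gamma=\eta^{-3a}$ and $\epsilon'=\Gamma\epsilon/\eta$. For an annihilator $f$ at $d$, let $h^f(z;d)=(fP(\cdot\,;d))_+(z)/f(z)$. Say that $z$ is \emph{far} from $f$ if its distance from every root of $f$ is at least $\eta$.

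If $|z|\le7$ and $z$ is far from $f$, then $|z-\zeta|\ge\eta(1+|\zeta|)/9$ for each root $\zeta$, so $|f(z)|\ge(\eta/9)^a$. At such points,
\begin{equation}\label{approx}
|h^f|\le\Gamma,\qquad\text{and}\qquad|h^f-P|\le\Gamma\epsilon\ \text{ if }|z|\ge2 .
\end{equation}
Let $\tilde f$ be an annihilator at $d+s\one$. By (i), the polynomial
\[
f(z)\tilde f(z+s)\big(h^f(z;d)-h^{\tilde f}(z+s;d+s\one)\big)
\]
has modulus at most $2\sqrt{a+1}\,7^a\epsilon$ on $|z|=6$, and hence inside this circle. Therefore
\begin{equation}\label{agree}
|h^f(z;d)-h^{\tilde f}(z+s;d+s\one)|\le\Gamma\epsilon
\end{equation}
whenever $|z|\le6$, $z$ is far from $f$, and $z+s$ is far from $\tilde f$. This includes the case $s=0$.

For $|z|\le4$, define $\psi^f(z,d)=\log^+(|h^f(z;d)|/\epsilon')$ if $z$ is far from $f$, and $\psi^f(z,d)=0$ otherwise. Then $0\le\psi^f\le L$, and the two values compared in (\ref{agree}) give values of $\psi$ that differ by at most $\eta$. The pairs $(d,f)$ with $f$ an annihilator at $d$ form a compact set, so there is a Borel selection $d\mapsto f_d$. Write $\psi(z,d)=\psi^{f_d}(z,d)$. Let $\Psi_\rho(z,d)$ be the mean of $\psi(\cdot,d)$ over the disc $\D(z,\rho)$, and put
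\[
M(d)=\max_{|z|\le3}\Psi_{r^5}(z,d).
\]
Fix $|z|\le3$ and $d\in\D(0,r/2)$, and let $d'$ be uniform in $\D(d,r^2)$.

\emph{Step 1: moving the coordinates one at a time.} Let $f$ be the annihilator of a coordinate line. For fixed $\zeta$, the function $\psi^f(\zeta,\cdot)$ is subharmonic on the line, because it is either zero or $\log^+$ of the modulus of a holomorphic function. Exchanging $\psi^f$ and $\psi$ changes a mean over a disc of radius $r^5$ by at most $\eta+2aLr^2$. Applying the sub-mean inequality to each of the $q$ coordinates gives
\begin{equation}\label{step1}
\Psi_{r^5}(z,d)\le{\mathbb E}\,\Psi_{r^5}(z,d')+1 .
\end{equation}

\emph{Step 2: moving them together.} Let $\zeta$ and $\zeta'$ be uniform in $\D(z,r^5)$ and $\D(z,r^3)$, independent of each other and of $d'$. Put $d''=d'+(\zeta'-\zeta)\one$. By (\ref{agree}), $\psi(\zeta,d')\le\psi(\zeta',d'')+\eta$ whenever $\zeta'$ is far from $f_{d''}$. Since $|\zeta'-\zeta|\le2r^3$, the laws of $(\zeta',d'')$ and $(\zeta',d')$ are within total variation distance $4qr$. Also, $\zeta'$ fails to be far from $f_{d'}$ with probability at most $ar^6$. Thus
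\begin{equation}\label{step2}
{\mathbb E}\,\Psi_{r^5}(z,d')\le{\mathbb E}\,\Psi_{r^3}(z,d')+1 .
\end{equation}

\emph{Step 3: decay away from the poles.} Fix $d'$ and write $h=h^{f_{d'}}(\cdot\,;d')$. Let ${\mathcal U}$ be the union of the open discs of radius $2r^5$ about the roots of $f_{d'}$. Subharmonicity in the first variable gives
\begin{equation}\label{pointwise}
|h(\zeta)|\le\epsilon'e^{M(d')}\qquad\text{for }|\zeta|\le3,\ \zeta\notin{\mathcal U}.
\end{equation}
Choose $R\in[5,6]$ such that the circle of radius $R$ misses the closure of ${\mathcal U}$. Let $|\zeta|\le4$ be at distance at least $r^4$ from the roots, and express $h(\zeta)$ by Cauchy's formula on $\D(0,R)\setminus{\mathcal U}$.

The outer circle lies in the region $|z|\ge2$, and so does each component of ${\mathcal U}$ that is not contained in $\D(0,3)$. The Cauchy integral of $P$ over each of these boundaries is zero. By (\ref{approx}), they contribute at most $7\Gamma\epsilon$ in total. The other components have boundary length at most $4\pi ar^5$ and distance at least $r^4/2$ from $\zeta$. By (\ref{pointwise}),
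\[
|h(\zeta)|/\epsilon'\le7\eta+4ar\,e^{M(d')}\le e^{M(d')-5}.
\]
The excluded points $\zeta$ fill at most a fraction $ar^2$ of $\D(z,r^3)$. Hence
\begin{equation}\label{step3}
\Psi_{r^3}(z,d')\le\max\{M(d')-5,0\}+1 .
\end{equation}

Inequalities (\ref{step1}), (\ref{step2}) and (\ref{step3}) give $M(d)\le\max\{\sup_{\D(d,r^2)}M-2,\ 3\}$. Since $M\le L$ and $Lr^2<r/2$, iterating $L$ times yields $M(0)\le3$. Now integrate $P(\cdot\,;0)$ over a circle of radius in $[2,3]$ that misses the set ${\mathcal U}$ belonging to $d'=0$. By (\ref{approx}) and (\ref{pointwise}), the coefficient is at most $3(e^3\epsilon'+\Gamma\epsilon)\le r^{-25a}\epsilon$.
\end{proof}

We obtain annihilators by differentiating an excursion with respect to a parameter. This is the usual first-order argument for matrices of generic rank.

\begin{lemma}\label{node}
Let $F\in{\mathbb C}^{q\times q}$, $G\in{\mathbb C}^{q\times l}$, $F_d=F+\diag(d)$ and $v\in[q]$. Let $0<\epsilon<1$, $0<\tau\le1$ and $0<r\le(2\cdot10^4qa\lceil\log(1/\epsilon)\rceil)^{-1}$. Suppose that on $\D(0,2r)$ we have $\|F_d\|\le1/4$ and
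\begin{itemize}
\item[(a)] $x(d)$ is holomorphic, $\|x(d)\|\le1$, and $\sum_{t\ge0}\|G^\tr(F_d^\tr)^tx(d)\|\le\epsilon$;
\item[(b)] $\xi$ and $w$ are polynomial vectors in $z$ of degree less than $a$, whose coefficients are flat polynomials in $d$, with $(zI-F_d)\xi=Gw$, $\|w\|\le1$ and $\|\xi_v\|\ge\tau$.
\end{itemize}
Then $|x_v(0)|\le r^{-Ca}\epsilon/\tau$.
\end{lemma}

\begin{proof}
For $d\in\D(0,r)$, put $p(z;d)=(zI-F_d^\tr)^{-1}x(d-d_1\one)$. Then $P=p_v$ satisfies condition (i) of Lemma~\ref{rigid}, and $|P|\le1$ for $|z|\ge2$. Since $zI-F_d=(z-d_1)I-F_{d-d_1\one}$, assumption (a) gives $\|G^\tr p\|\le\epsilon$ on $|z|=3/2$.

To verify (ii), fix $d\in\D(0,r)$ and $j\in[q]$. Evaluate $\xi$ and $w$ at $d$, and let a dot denote $\partial/\partial d_v$. Then
\[
(zI-F_d)\xi=Gw,\qquad(zI-F_d)\dot\xi=G\dot w+e_v\xi_v .
\]
Let $\tilde p=p(\cdot\,;d+se_j)$, where $d+se_j\in\D(0,r)$, and let $y=G^\tr\tilde p$. Write $\equiv$ for equality modulo polynomials in $z$. We have $(zI-F_d^\tr)\tilde p\equiv se_j\tilde p_j$. Multiplying by $\xi^\tr$ and by $\dot\xi^\tr$ gives
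\begin{equation}\label{two}
w^\tr y\equiv s\,\xi_j\tilde p_j,\qquad\dot w^\tr y+\xi_v\tilde p_v\equiv s\,\dot\xi_j\tilde p_j .
\end{equation}
Eliminating $\tilde p_j$, we obtain
\begin{equation}\label{key}
\xi_j\xi_v\,\tilde p_v\equiv(\dot\xi_jw-\xi_j\dot w)^\tr y .
\end{equation}
Flatness and Cauchy's estimate give $\|\dot\xi_j\|\le3\|\xi_j\|/r$ and $\|\dot w\|\le1/r$. Multiplicativity of the Mahler measure gives $\|\xi_j\xi_v\|\ge4^{-a}\|\xi_j\|\tau$.

If $\xi_j\ne0$, take $f=\xi_j\xi_v/\|\xi_j\xi_v\|$. The factor $\|\xi_j\|$ cancels in (\ref{key}), however small it is. If $\xi_j=0$, then $\dot\xi_j=0$, and we take $f=\xi_v/\|\xi_v\|$ and use (\ref{two}). In both cases $f$ is independent of $s$, and $f\tilde p_v$ is within $C^a\epsilon/(r\tau)$ of a polynomial on $|z|=3/2$.

By Cauchy's formula, (ii) holds with degree $2a$ and error $\epsilon_1=C^a\epsilon/(r\tau)\ge\epsilon$. If $\epsilon_1\ge1$, the claim follows from $|x_v|\le1$. Otherwise Lemma~\ref{rigid} applies, and the coefficient that it bounds is $x_v(0)$.
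\end{proof}

\begin{lemma}\label{halving}
There are absolute positive integers $c_0,c_1$ with the following property. Let $T=c_1a\lceil\log_22n\rceil$, $\rho=(T\Theta)^{-c_0}$ and $0<\tau\le1$. If the family is $(a,\tau,\rho)$-visitable, then a random realization has $E_T\le\rho^{-3T}\tau^{-T/a}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $J=\lceil\log_22n\rceil$ and $s=\rho^3\tau^{1/a}$. We take $c_0$ so large that $1/\rho$ exceeds each of the finitely many fixed polynomials in $T\Theta$ that occur below. Neither $c_0$ nor the constant $c_2$ below depends on $c_1$.

\emph{A persistent hard direction.} Let $\omega_0$ be the random point and $\Omega=\D(\omega_0,2\rho)$. Consider the $n$ columns $x(\omega)$ of $\adj(W_T(\omega)+s^TI)$. By Lemma~\ref{flat}, with probability at least $1-\delta$, all entries of $(A_\omega^\tr)^tx(\omega)$ and $B_\omega^\tr(A_\omega^\tr)^tx(\omega)$ are flat on $\Omega$, for all these columns and all $t<T$. Assume this event, and suppose for a contradiction that $\lambda_{\min}(W_T(\omega_0))<s^T$.

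Let $x$ be the column that is longest at $\omega_0$. The corresponding column of $(W_T+s^TI)^{-1}$ has norm at least $(2\sqrt n\,s^T)^{-1}$. It follows that $x^\tr W_Tx\le2\sqrt n\,s^T\|x\|^2$ at $\omega_0$. Define
\[
p(t;\omega)=\frac{(sA_\omega^\tr)^tx(\omega)}{2\|x(\omega_0)\|},\qquad t\ge0 .
\]
On $\Omega$ we have $\|sA_\omega\|\le s^{1/2}\le1/4$ and $\|p(t)\|\le s^{t/2}$. Using flatness for $t<T$ and this decay for $t\ge T$, we get
\begin{equation}\label{output}
\sum_{t\ge0}\|B_\omega^\tr p(t;\omega)\|\le\epsilon_0:=s^{T/2-1}\qquad\text{on }\Omega .
\end{equation}

Let $\epsilon_j=s^{-c_2aj}\epsilon_0$ and $c_1=2c_2+6$, so that $\epsilon_j\le s^2$ for $j\le J$. We construct sets $S_j$ with $|S_j|\le2^{-j}n$ such that
\begin{equation}\label{induct}
\sum_{t\ge0}|p_v(t;\omega)|\le\epsilon_j\qquad\text{for all }v\notin S_j\text{ and }\omega\in\Omega .
\end{equation}
Start with $S_0=[n]$. Suppose that $j<J$ and that $S=S_j$ is nonempty.

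\emph{Restriction to $S$.} Omit the subscript $\omega$, and put $F=sA_{SS}$, $G=[sA_{S\bar S},B_S]$ and $\hat p(t)=(F^\tr)^tp_S(0)$. We have
\begin{align*}
p_S(t+1)&=F^\tr p_S(t)+sA_{\bar SS}^\tr\,p_{\bar S}(t),\\
G^\tr p_S(t)&=\big(p_{\bar S}(t+1)-sA_{\bar S\bar S}^\tr\,p_{\bar S}(t),\ \ B^\tr p(t)-B_{\bar S}^\tr\,p_{\bar S}(t)\big).
\end{align*}
Together with (\ref{output}) and (\ref{induct}), these identities show that on $\Omega$,
\begin{equation}\label{restricted}
\sum_t\|p_S(t)-\hat p(t)\|\le n\epsilon_j,\qquad\sum_t\|G^\tr\hat p(t)\|\le\epsilon_j/s .
\end{equation}

\emph{Flat excursions.} The $S$-excursions of length $a$ form the kernel of a real polynomial matrix ${\mathcal T}(\omega)$ with $a(n+m)$ columns. Its generic nullity $\nu$ is positive by visitability. Let $Q(\omega)$ be the coefficient of $\lambda^{\nu-1}$ in $\adj(\lambda I+{\mathcal T}^\tr{\mathcal T})$. At almost every real point, $Q$ is a positive multiple of the orthogonal projector onto $\ker{\mathcal T}$. In particular ${\mathcal T}Q=0$ identically.

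Draw $\omega_1$ uniformly from the real cube of half-side $\rho$ about $\omega_0$. By visitability and Lemma~\ref{flat}, with positive probability three things hold: $Q(\omega_1)$ is such a multiple, all entries of $Q$ are flat on $\D(\omega_1,\rho^2)\subseteq\Omega$, and at least half of $S$ is $\tau$-visited at $\omega_1$. Fix such a point and such a node $v$. Some column $(\xi,u)$ of $Q$ then satisfies
\[
\|\xi_v\|\ge\frac{\tau\,\|(\xi,u)\|}{3\sqrt{a(n+m)}}\qquad\text{on }\D(\omega_1,\rho^2).
\]
With $w(z)=(\xi_{\bar S}(z/s),\,s\,u(z/s))$, we have $(zI-F)\xi_S(z/s)=Gw(z)$. After division by a constant, $\|w\|\le1$ and $\|\xi_v(z/s)\|\ge s^{3a}$ throughout this polydisc.

\emph{Halving.} Freeze all parameters except $d_S$ at their values in $\omega_1$. The diagonal of $F$ then ranges over a polydisc of radius $2r=s\rho^2$. Apply Lemma~\ref{node} to the vector $\hat p(t)$, with error $\epsilon_j/s$. The condition on $r$ holds because $\log(s/\epsilon_j)\le T\log(1/s)$. We obtain $|\hat p_v(t;\omega_1)|\le s^{-Ca}\epsilon_j$ for every $t$.

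By (\ref{restricted}), a bound of the same form holds for $p_v(t;\omega_1)$. For $t<T$, flatness extends it to all of $\Omega$. The terms with $t\ge T$ sum to at most $\epsilon_0$. So $\sum_t|p_v(t;\omega)|\le\epsilon_{j+1}$ on $\Omega$, for a suitable absolute integer $c_2$. We obtain $S_{j+1}$ by removing the $\tau$-visited nodes from $S$.

Finally, $S_J$ is empty. Hence $1/2=\|p(0;\omega_0)\|\le n\epsilon_J\le ns^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
At the given realization, the rows $S$ of $\cC_K$ have all singular values at least $E^{-1/2}$. By the Cauchy--Binet formula, the hypothesis of Lemma~\ref{visit} holds with $\gamma=(mKE)^{-1/2}$. Now apply Lemma~\ref{halving} with $a=2K$. There $T/a\le C\log2n$ and $\rho\ge(K\Theta)^{-C}$, which gives the stated bound. Larger $T$ follow by monotonicity.
\end{proof}

If the good realization is contractive, the horizon can be eliminated. Write $E_\infty=\inf_TE_T$.

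\begin{corollary}
Suppose that some realization has $\|A_\omega\|\le1/2$ and $E_\infty\le E$, where $E\ge\Theta$. Then, with probability at least $1-\delta$, a random realization has
\[
\log E_\infty\le Cg\,\log(2n)\,\log(\Theta\log E)\,\log E .
\]
\end{corollary}

\begin{proof}
At the given realization, the terms of the Gramian with $t\ge K$ have total norm at most $C\Theta^24^{-K}$. This is at most $1/(2E)$ for $K=\lceil C\log E\rceil$. So $E_K\le2E$ there, and Theorem~\ref{main} applies.
\end{proof}

The logarithmic power in Theorem~\ref{main} is nearly optimal, already when only the diagonal varies.

\begin{example}\label{tree}
Index the states and the inputs by the nodes of a complete $b$-ary tree with levels $0,\dots,\ell$. Let $A_\omega=\diag(d)$, and let column $j$ of $B$ be $\varepsilon e_j+\sum_{i\text{ child of }j}e_i$, where $0<\varepsilon<1$. Then $\Theta$ does not depend on $\varepsilon$.

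If $d_j=\pm1$ according to the parity of the level, then $(A_\omega+d_jI)Be_j=2\varepsilon d_je_j$ for every $j$. This realization has $E_2\le\varepsilon^{-2}$.

Now let the $d_j$ be distinct, as they are almost surely. Put $x_{\rm root}=1$, and define $x$ on the children of each node $j$ by the Vandermonde system
\[
\sum_{i\text{ child of }j}x_id_i^t=-\varepsilon x_jd_j^t,\qquad0\le t<b .
\]
As $\varepsilon\to0$, the entries of $x$ on the leaves are $O(\varepsilon^\ell)$. So $\|x^\tr\cC_b\|=O(\varepsilon^{\ell+1})$, and $E_b\ge c(d)\,(\varepsilon^{-2})^{\ell+1}$ with $c(d)>0$. Since $\ell+1\ge\log n/\log b$, the power of $E$ must be $\Omega(\log n/\log\log n)$ for any horizon that is polylogarithmic in $n$.
\end{example}

\section{The index and a nearly tight lower bound}

Lemma~\ref{visit} requires only that certain minors are large somewhere, and a nonzero polynomial with integer coefficients cannot be small on the whole unit polydisc. For such families, the rank condition that defines the SCOI therefore already controls the energy.

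\begin{theorem}\label{index}
Let $\beta$ be an integer, and suppose that all coefficients of $A(\theta)$ and $B(\theta)$ are integer multiples of $1/\beta$. Suppose that $\gk\cC_n=n$, and let $\mu$ be the SCOI. Then, with probability at least $1-\delta$, a random realization has
\[
E_T\le\Theta^{Cg\mu\log2n}\qquad\text{for all }T\ge C\mu\log2n .
\]
Moreover, every realization with $\|A_\omega\|\le1/2$ has $E_T\ge4^{\mu-2}\|B_\omega\|^{-2}$ for all $T$.
\end{theorem}

\begin{proof}
For each $S$, some minor of order $|S|$ in the rows $S$ of $\cC_\mu$ is a nonzero polynomial. Multiplied by $\beta^{\mu|S|}$, it has integer coefficients. By Cauchy's estimate, the product has modulus at least one somewhere on $\D(0,1)$. Apply Lemmas~\ref{visit} and~\ref{halving} with $K=\mu\le n$ and $\gamma=\beta^{-\mu}$.

For the lower bound, note that $\rank\cC_{\mu-1}<n$ in every realization. A unit vector $x$ orthogonal to its columns has $x^\tr W_Tx\le\|B_\omega\|^2\sum_{t\ge\mu-1}4^{-t}\le4^{2-\mu}\|B_\omega\|^2$.
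\end{proof}

In particular, suppose that $g$ is bounded, $\Theta$ is polynomial in $n$, and $\|A_\omega\|\le1/2$ almost surely. Then the families of Theorem~\ref{index} satisfy, with probability at least $1-\delta$,
\[
\mu-O(\log n)\le\log E_\infty\le O(\mu\log^2n).
\]

The cactus upper bound of \cite{zhang} requires independent entries, so we need another estimate of $\mu$. Call $[A(\theta)_{S\bar S},\,B(\theta)_S]$ the \emph{cut matrix} of $S$, and define
\[
\kappa=\max_{\emptyset\ne S\subseteq[n]}\left\lceil\frac{|S|}{\gk\,[A(\theta)_{S\bar S},\,B(\theta)_S]}\right\rceil .
\]
This number is finite exactly when every state node can be reached from an input node. If that fails, the results of this note apply to the subsystem on the reachable nodes.

\begin{theorem}\label{cuts}
Every family with finite $\kappa$ has $\gk\cC_n=n$ and $\kappa\le\mu\le C\kappa\log2n$.
\end{theorem}

The proof uses the K\H{o}nig--Egerv\'ary theorem for mixed matrices.

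\begin{lemma}[{\cite[Sec.~4.2]{murota}}]\label{mixed}
Let ${\mathcal M}=Q+Y$, where the nonzero entries of $Y$ are algebraically independent over a field containing the entries of $Q$. Then there are a row set $I$ and a column set $J$ such that $Y_{IJ}=0$ and $\rank{\mathcal M}=|I^c|+|J^c|+\rank Q_{IJ}$. Here complements are taken in the row and column sets of ${\mathcal M}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{cuts}]
The states in $S$ form a subsystem whose input matrix is the cut matrix. Its reachable space gains at most the rank of that matrix in each step. Hence $\mu\ge\kappa$ whenever $\gk\cC_n=n$.

For the upper bound, fix $S$. The subsystem has $l=n-|S|+m$ inputs. For nonempty $H\subseteq S$, let $\varrho(H)$ be the generic rank of its transfer matrix to the states in $H$. Counting the solutions of the subsystem equations that vanish on $H$ shows that
\[
{\mathcal M}=[(A_\omega-zI)_{S\bar H},\,(B_\omega)_S]
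\]
has generic rank $|S|-|H|+\varrho(H)$. Apply Lemma~\ref{mixed} over ${\mathbb R}(\theta)$, with the entries $d_i-z$ forming $Y$. The columns indexed by $I\setminus H$ lie in $J^c$. Therefore the cut matrix of $I\cup H$ has generic rank at most
\[
|H\setminus I|+|J^c|-|I\setminus H|+\rank Q_{IJ}=\varrho(H).
\]
It follows that $\varrho(H)\ge|H|/\kappa$.

Let $a=2\kappa$, and take a real $\omega$ at which all these transfer matrices have their generic ranks. The input sequences of the $S$-excursions of length $a$ form a space of dimension at least $al-|S|$. Let $H$ be the set of nodes in $S$ at which all these excursions vanish, and suppose it is nonempty. The input sequences lie in the kernel of the transfer matrix to $H$, so they are determined by $l-\varrho(H)$ of their components. Thus $al-|S|\le a(l-\varrho(H))$, which gives $|H|\le\kappa|S|/a=|S|/2$.

So at almost every real $\omega$, at least half of $S$ is $\tau$-visited for some $\tau>0$. As $\tau\to0$, the points of $[-2,2]^{k+n}$ at which a given $\tau$ fails have measure tending to zero. Hence the family is $(a,\tau,\rho)$-visitable for some $\tau>0$, with $\rho$ as in Lemma~\ref{halving}. The horizon in that lemma does not depend on $\tau$. We conclude that $\gk\cC_T=n$ for some $T\le C\kappa\log2n$.
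\end{proof}

In the last two examples, the $d_i$ are uniform in $[-1/4,1/4]$ and $\delta=1/n$.

\begin{example}\label{bipartite}
Let $n=2b$. Give each of $b$ states its own input of gain one, and let each of them feed all of the other $b$ states. If these couplings are $\theta_{ij}/(2n)$, with the $\theta_{ij}$ uniform in $[-1,1]$, then $\mu=2$ and $E_\infty\le n^{O(\log n)}$ with probability at least $1-1/n$. If they all equal $1/(2n)$, the cut matrix of the second group has rank one. Then $\mu\ge b$ and $E_\infty\ge4^{b-2}$. The two families have the same digraph.
\end{example}

\begin{example}
Consider an undirected graph of maximum degree $\Delta$ in which every set of $s\le n/2$ nodes has at least $cs$ outside neighbors, for constants $\Delta$ and $c>0$. Let $A$ be its unweighted adjacency matrix or its Laplacian, divided by $8\Delta$. Let $B$ consist of any $m$ distinct columns of the identity.

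The cut matrix of $S$ has at least $\frac c{1+c}\min\{|S|,m\}$ nonzero columns. For $|S|\le n/2$ this follows from expansion. For larger $S$, apply expansion to the set $S'$ of nodes that are neither in $S$ nor adjacent to it, and note that each actuated node lies in $S$, is adjacent to $S$, or lies in $S'$. Each row of the cut matrix has at most $\Delta+1$ nonzero entries, and a row basis must meet every nonzero column. Hence $n/m\le\kappa=O(n/m)$. By Theorems~\ref{index} and~\ref{cuts}, for each placement of the inputs,
\[
n/m-O(1)\le\log E_\infty\le O\big((n/m)\log^3n\big)
\]
with probability at least $1-1/n$. On these networks, the growth exponential in $n/m$ found in \cite{pzb,yan} is thus the true rate, up to logarithmic factors in the exponent.
\end{example}

\section{Conclusions}

For polynomially parameterized systems with a free self-loop at every state, one realization with small control energy bounds the energy of most realizations. The cost is a factor exponential in the horizon, a logarithmic power, and a logarithmic extension of the horizon. The power is optimal up to a factor $O(\log\log n)$. For contractive systems whose coefficients have a small common denominator, the SCOI gives the logarithm of the typical energy up to logarithmic factors. By transposition, the same statements hold for the observability Gramian and the structural observability index. It remains open to close the $\log\log n$ gap, and to treat networks in which each multi-state subsystem has only one free damping parameter.

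\begin{thebibliography}{99}\small
\bibitem{lin} C.-T. Lin, Structural controllability, IEEE Trans. Autom. Control 19 (1974) 201--208.
\bibitem{cm} J.-P. Corfmat, A. S. Morse, Structurally controllable and structurally canonical systems, IEEE Trans. Autom. Control 21 (1976) 129--131.
\bibitem{murota} K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2000.
\bibitem{zhang} Y. Zhang, R. Cheng, Z. Luo, Y. Xia, A note on structural controllability and observability indices, arXiv:2502.13368 (2025).
\bibitem{pequito} S. Pequito, V. M. Preciado, A.-L. Barab\'asi, G. J. Pappas, Trade-offs between driving nodes and time-to-control in complex networks, Sci. Rep. 7 (2017) 39978.
\bibitem{han} Y. Han, R. Cheng, Y. Zhang, Minimum input design with a prescribed structural controllability index, arXiv:2612.34159 (2026).
\bibitem{pzb} F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, IEEE Trans. Control Netw. Syst. 1 (2014) 40--52.
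\bibitem{yan} G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, A.-L. Barab\'asi, Spectrum of controlling and observing complex networks, Nature Physics 11 (2015) 779--786.
\bibitem{tp} A. Tsiamis, G. J. Pappas, Linear systems can be hard to learn, arXiv:2104.01120 (2021).
\bibitem{pv} R. Peng, S. Vempala, Solving sparse linear systems faster than matrix multiplication, Proc. SODA, 2021.
\bibitem{nie} Z. Nie, Matrix anti-concentration inequalities with applications, Proc. STOC, 2022.
\bibitem{cemmr} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486 (2025).
\bibitem{mmm} R. A. Meyer, C. Musco, C. Musco, On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation, Proc. SODA, 2024.
\bibitem{cowan} N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, PLoS ONE 7 (2012) e38398.
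\bibitem{st} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.
\bibitem{horm} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.
\end{thebibliography}

\end{document}
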